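\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sB}{\mathsf{B}}
\DeclareMathOperator{\tr}{tr}

\title{Fast Dimensionality Reduction\\ with Exactly Gaussian Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast substitutes for Gaussian matrices usually reproduce some Gaussian tail bounds, for some norms, in some range of dimensions. We show that the distribution of the output can be reproduced exactly. For every fixed $r$ and all $k,d$, there is a random $k\times d$ matrix whose values on any $r$ vectors have the same joint law as those of a standard Gaussian matrix, and every realization of which can be applied with $\mathcal{O}_r((d+k)\log(2\min\{d,k\}))$ real arithmetic operations. Thus every Gaussian embedding theorem proved by a union bound over vectors, or over tuples of bounded size, holds for a fast matrix with unchanged constants. In particular, the $\ell_2\to\ell_p$ theorem of Chiclana and Iwen extends from $k\le d^{1/4}$ and $p\in[1,2]$ to all $k$ and all target norms, with the Gaussian guarantee for each norm. We also show that, for $d$ a power of $2$, $\Theta_r(d\log d)$ two-coordinate orthogonal gates are necessary and sufficient to rotate any $r$ vectors exactly as a Haar matrix does. These are existence results: we bound the time to apply the matrix, and not the time to sample it.
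\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss (JL) lemma \cite{JL} maps $n$ points of Euclidean space into $\mathcal{O}(\varepsilon^{-2}\log n)$ dimensions while changing their distances by factors $1\pm\varepsilon$. A suitably scaled $k\times d$ matrix $\Gamma$ with independent $\mathcal{N}(0,1)$ entries does this for a simple reason: $\Gamma x$ is a standard Gaussian vector for every unit vector $x$. The same fact gives embeddings into any other normed space. The price is that computing $\Gamma x$ takes on the order of $kd$ operations.

Chiclana and Iwen \cite{CI} give an embedding into $\ell_p^k$, $p\in[1,2]$, with running time $\mathcal{O}(d\log k)$. It fails with probability at most $\delta$ when
\[
\varepsilon^{-2}\max\{C,\,216\log(6n^2/\delta)\}\le k\le d^{1/4}.
\]
They identify the obstacle for $p\ne2$: when $\Psi$ is not Gaussian, the mean of $\|\Psi x\|_p$ usually varies with the unit vector $x$. They control this variation with a Berry--Esseen estimate. We ask how small it can be made for a fast matrix. The answer is that the whole law of $\Psi x$ can be made independent of $x$.

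\begin{theorem}\label{thm:gauss}
For every integer $r\ge1$ there is a constant $C_r$ with the following property. For all $k,d\ge1$ there is a random $k\times d$ matrix $\Psi$ such that
\[
(\Psi x_1,\dots,\Psi x_r)\quad\text{and}\quad(\Gamma x_1,\dots,\Gamma x_r)
\]
have the same law for all $x_1,\dots,x_r\in\R^d$, and every realization of $\Psi$ is computed by a real linear circuit with at most $C_r(d+k)\log(2\min\{d,k\})$ operations.
\end{theorem}

The case $r=1$ already gives the following extension of \cite[Theorem 1.1]{CI}. We write $|x|$ for the Euclidean norm.

\begin{corollary}\label{cor:norms}
Let $\Psi$ be the matrix of Theorem \ref{thm:gauss} with $r=1$. Let $\|\cdot\|$ be any norm on $\R^k$, and put $\ell=\E\|\gamma\|$ for a standard Gaussian vector $\gamma$ and $\mathrm{Lip}=\max_{|v|=1}\|v\|$. For every $n$-point set $X\subseteq\R^d$ and $\varepsilon\in(0,1)$, with probability at least $1-n^2\exp(-\varepsilon^2\ell^2/(2\,\mathrm{Lip}^2))$,
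\[
(1-\varepsilon)|x-y|\le \ell^{-1}\|\Psi x-\Psi y\|\le(1+\varepsilon)|x-y|\qquad\text{for all }x,y\in X.
\]
For the $\ell_p$ norm with $p\in[1,2]$, the failure probability is at most $\delta$ whenever $k\ge\pi\varepsilon^{-2}\log(n^2/\delta)$. The running time is $\mathcal{O}(d\log k)$ for all $2\le k\le d$.
\end{corollary}

The case $r=2$ also covers nonlinear functions of two outputs. For instance, if unit vectors $x,y$ make an angle $\phi$, then the Hamming distance between $\operatorname{sign}\Psi x$ and $\operatorname{sign}\Psi y$ is exactly binomial with parameters $k$ and $\phi/\pi$.

The matrix $\Psi$ is tiled by independent square matrices of the form
\begin{equation}\label{eq:tile}
Q\,\Sigma\,Q',
\end{equation}
where $\Sigma$ is the diagonal matrix of singular values of a Gaussian matrix, and $Q,Q'$ are the fast orthogonal matrices of our second theorem. Call a random $Q\in O(d)$ \emph{$r$-uniform} if, for every $X\in\R^{d\times r}$, the law of $QX$ is the same as for a Haar matrix. A \emph{gate} is an orthogonal map acting on at most two coordinates. The \emph{cost} of an orthogonal matrix is the least number of gates of which it is a product.

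\begin{theorem}\label{thm:rot}
For every $r\ge1$ and every $d$ that is a power of $2$, there is an $r$-uniform random matrix in $O(d)$ whose cost is always at most $C_r\,d\log(2d)$. Conversely, every $1$-uniform random matrix in $O(d)$ has expected cost at least $\frac d2\log_2(d/3)$.
\end{theorem}

The construction uses fixed matrices found by the probabilistic method, and a probability density defined by an infinite series. We give no efficient sampling algorithm, and we do not estimate $C_r$.

\subsection{Related Work}

Fast JL transforms into $\ell_2$ and $\ell_1$ were introduced by Ailon and Chazelle \cite{AC}. Ailon and Liberty \cite{AL} reached time $\mathcal{O}(d\log k)$ for $k\le d^{1/2-\eta}$, for any fixed $\eta>0$. Jain, Pillai, Sah, Sawhney and Smith \cite{JPSSS} use Kac's walk to obtain the optimal Euclidean dimension, with an additional term in the running time for large sets. Dirksen, Mendelson and Stollenwerk \cite[Theorem 1.4]{DMS} embed into $\ell_1$ with the Gaussian order of dimension in time $\mathcal{O}(d\log d)$, when $\varepsilon\le\log^{-5/2}d$ and $\log n\le c\varepsilon^2d/\log^6d$. See \cite{Chi} for recent work on permuted orthogonal products.

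Other work concerns the law of the output. In Fastfood and related transforms \cite{LSS,MSW}, each output coordinate is exactly Gaussian, but the coordinates are in general dependent. Zilca and Mendelson \cite{ZM} compare two randomized Hadamard transforms with a uniform rotation. Pillai and Smith \cite{PS} proved that Kac's walk on the sphere mixes in total variation in $\mathcal{O}(d\log d)$ steps. Pillai, Smith and Vaikuntanathan \cite{PSV} proved Wasserstein mixing of $r$ columns in $\mathcal{O}(d(r+\log d)\log d)$ steps, and Chen, Qin, Song, Yao and Zhao \cite{CQSYZ} treat a parallel walk. All of these results are approximate. We know of no earlier near-linear-time matrix with exactly Gaussian output in all dimensions, even for one input vector.

\subsection{Our Contribution}

Exactness requires control of infinitely many moments. Let $\cP_l$ be the space of homogeneous polynomials of degree $l$ in the entries of a $d\times r$ matrix, and let $\cH_l\subseteq\cP_l$ be its harmonic subspace, defined in Section \ref{sec:prelim}. An orthogonal matrix acts on these spaces by $([Q]f)(z)=f(Q^\top z)$. Our main estimate says that one short circuit contracts every degree by a power of the dimension.

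\begin{theorem}\label{thm:spec}
For every $r\ge1$ there are $c,C,d_0>0$ such that, for every power of two $d\ge d_0$, some random $Q_0\in O(d)$ of cost at most $Cd\log d$ satisfies
\begin{equation}\label{eq:spec}
\big\|\E\,[Q_0]\big\|_{\cH_l\to\cH_l}\le(\dim\cP_l)^{-c}\qquad\text{for all }l\ge1.
\end{equation}
\end{theorem}

We apply this with $2r$ columns to a product of boundedly many copies of $Q_0$. A small reweighting of the law of that product is then exactly $r$-uniform. Reweighting introduces no new matrices, so the bound on the cost survives.

Several ingredients have precedents. Our chaining argument uses the sorted decomposition of Krahmer and Ward \cite{KW}. Redistributing coordinates along an expander comes from coding theory \cite{AEL} and from constructions of Euclidean sections of $\ell_1$ \cite{Ind,GLR}. Large complete bipartite subgraphs of geometric graphs, which we use in Lemma \ref{lem:high}, are studied in \cite{APPRS}. Correcting approximate uniformity to exact uniformity by Fourier analysis appears, for finite groups, in \cite{AGM,ALo}. The lower bound in Theorem \ref{thm:rot} is an application of Ailon's entropy argument \cite{Ail}.

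\subsection{Organization of the Paper}

Section \ref{sec:prelim} fixes notation and states the results we cite. Section \ref{sec:tech} constructs fast matrices with an uncertainty principle, estimates their action on harmonic polynomials, and proves the reweighting lemma. Section \ref{sec:main} assembles the upper bounds. Section \ref{sec:opt} proves the lower bounds and a limit on the accuracy of any oblivious linear map.

\section{Preliminaries}\label{sec:prelim}

Throughout Sections \ref{sec:prelim} and \ref{sec:tech}, $d$ is a sufficiently large power of $2$. For a matrix $A$, we write $|A|$, $\|A\|$ and $\|A\|_{S_1}$ for its Frobenius, operator and trace norms. The coordinate projection onto $S\subseteq[d]$ is $P_S$. A number is \emph{dyadic} if it is an integer power of $2$. For $W\in O(d)$ put
\[
\beta_W(\sigma)=\max\{\|P_{S'}WP_S\|:\ \#S,\#S'\le\sigma d\}.
\]

An operation of a real linear circuit forms a linear combination of two earlier values, so a gate takes two operations. Any matrix in $O(m)$ has cost at most $m^2$, by Givens elimination. A signed permutation of $[d]$ has cost $\mathcal{O}(d)$, and the orthogonal Walsh--Hadamard matrix $H$ has cost $\mathcal{O}(d\log d)$. Let $T(d)\le d^2$ be the least $t$ such that some $1$-uniform matrix in $O(d)$ always has cost at most $t$.

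\paragraph{Polynomials.}
Fix $r$ and put $N=dr$. We allow complex coefficients in $\cP_l$ and regard its elements as functions of $z\in\C^{d\times r}$. With $(a)_l=a(a+1)\cdots(a+l-1)$, its dimension is $D_l=(N)_l/l!$. Give $\cP_l$ the Fischer inner product, in which the monomials $e_\alpha=z^\alpha/\sqrt{\alpha!}$ are orthonormal. This identifies $\cP_l$ with the symmetric tensors in $(\C^d\otimes\C^r)^{\otimes l}$, and $[Q]$ with the unitary operator $(Q\otimes I_r)^{\otimes l}$. For $a,a'\in[r]$ let
\[
q_{aa'}(z)=\sum_{i=1}^d z_{ia}z_{ia'},\qquad \Delta_{aa'}=\sum_{i=1}^d\partial_{ia}\partial_{ia'}.
\]
The operator $\Delta_{aa'}$ is adjoint to multiplication by $q_{aa'}$, and it commutes with every $[Q]$. The space $\cH_l$ is the common kernel of all $\Delta_{aa'}$ in $\cP_l$. For a compact group $\sG\subseteq O(d)$, the Haar average $E_{\sG}=\int_{\sG}[g]\,dg$ is the orthogonal projection onto the $\sG$-invariant polynomials.

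Let $\omega$ be the uniform probability measure on the unit sphere $\Sph$ of $\C^{d\times r}$. Then $\langle f,f'\rangle=(N)_l\int f\overline{f'}\,d\omega$. The \emph{Husimi measure} of $f\in\cP_l$ is $\nu_f=(N)_l|f|^2\omega$. Its total mass is $\|f\|^2$, and $\nu_{[Q]f}$ is its image under $Q$. We use three facts, for $\|f\|,\|f'\|\le1$ and Borel sets $Y\subseteq\Sph$.
\begin{itemize}
\item[(H1)] $|\langle f,f'\rangle|\le\nu_f(Y)^{1/2}+\nu_{f'}(\Sph\setminus Y)^{1/2}$, by Cauchy--Schwarz.
\item[(H2)] If $Y$ is $\sG$-invariant, then $\nu_{E_{\sG}f}(Y)\le\nu_f(Y)$, by Jensen's inequality.
\item[(H3)] If $f$ is $\sG$-invariant, then $\nu_f(Y)=\int\Prob_{g\in\sG}\{gz\in Y\}\,d\nu_f(z)$.
\end{itemize}

\paragraph{Cited results.}
Besides standard concentration inequalities, we use the following.
\begin{itemize}
\item[(C1)] \emph{The Rudelson--Vershynin estimate} \cite{RV}, \cite[Lemma 12.36]{FR}, applied to the columns of $H$. If $\Xi$ is a diagonal matrix of independent random signs, then for $1\le s\le d$,
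\[
\E\max_{\#S\le s}\|P_SH\Xi HP_S\|\le C\sqrt{s/d}\,\log^2d.
\]
\item[(C2)] \emph{The first fundamental theorem for $O(m)$} \cite{Weyl}. A polynomial in $z\in\C^{m\times r}$ that is invariant under left multiplication by $O(m)$ is a polynomial in the entries of $z^\top z$.
\item[(C3)] \emph{The cutting lemma} \cite{CF}, \cite[Section 6.5]{Mat}. For any finite set of hyperplanes in $\R^s$ and $\eta\in(0,1)$, the space is covered by at most $C(s,\eta)$ closed convex polyhedra with nonempty interiors, each interior meeting at most an $\eta$ fraction of the hyperplanes.
\item[(C4)] \emph{The Fourier algebra} \cite{Eym}. On a compact group, consider the functions $h(Q)=\sum_\pi d_\pi\tr(A_\pi\pi(Q)^*)$ with $\|h\|_{\mathcal A}=\sum_\pi d_\pi\|A_\pi\|_{S_1}<\infty$. Here $\pi$ ranges over the irreducible unitary representations, and $d_\pi=\dim\pi$. They form a Banach space $\mathcal A$ with $\|h\|_\infty\le\|h\|_{\mathcal A}$ and $\|hh'\|_{\mathcal A}\le\|h\|_{\mathcal A}\|h'\|_{\mathcal A}$.
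\end{itemize}

\section{Technical Ingredients}\label{sec:tech}

\subsection{Fast matrices with an uncertainty principle}

All constants in this subsection are absolute. Put $\lambda=\log d$, and let $M$ be the power of $2$ in $[\lambda^{100},2\lambda^{100})$.

\begin{lemma}\label{lem:UF}
There are a constant $K\ge1$ and matrices $U,F\in O(d)$, each of cost at most $Cd\log d+C(d/M)T(M)\log\lambda$, such that
\[
\beta_U(\sigma)\le\sigma^{1/3}\quad(0<\sigma\le\lambda^{-24}),\qquad
\beta_F(\sigma)\le K\sigma^{1/3}\quad(\lambda^{-24}\le\sigma\le1).
\]
\end{lemma}

We obtain $F$ from $U$ by local rotations. Divide $[d]$ into $B=d/M$ \emph{cells} of size $M$. Define $\beta_W^*$ like $\beta_W$, with $S,S'$ restricted to unions of cells. Let $R,R'$ be independent matrices, each acting on the cells by independent $1$-uniform matrices of cost at most $T(M)$.

\begin{lemma}\label{lem:chain}
Let $W\in O(d)$, let $\mathcal S$ be a nonempty family of subsets of $[d]$, and let $\rho_0\in[1/B,1]$ be dyadic. For each dyadic $\rho\in(\rho_0,1]$, let $u_\rho\ge B+\log\#\mathcal S$ satisfy $u_\rho\ge\#(S\cap A)$ for all $S\in\mathcal S$ and all unions $A$ of $\rho B$ cells. With probability at least $1-e^{-B}$,
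\[
\max_{S,S'\in\mathcal S}\|P_{S'}R'^\top WRP_S\|\le\beta_W^*(\rho_0)+24\sum_{\rho>\rho_0}\beta^*_W(\rho)\sqrt{\frac{u_\rho}{\rho d}}.
\]
\end{lemma}

\begin{proof}
For a unit vector $x$, order the cells by decreasing norm of $x$ on them. Let $x^{\le\rho}$ be the restriction to the first $\rho B$ cells, and put $x^\rho=x^{\le\rho}-x^{\le\rho/2}$. Every cell of $x^\rho$ has squared norm at most $2/(\rho B)$. For unit vectors $x\in\R^S$ and $y\in\R^{S'}$,
\[
\langle R'y,WRx\rangle=\langle R'y^{\le\rho_0},WRx^{\le\rho_0}\rangle
+\sum_{\rho>\rho_0}\Big(\langle R'y^{\le\rho},WRx^\rho\rangle+\langle R'y^\rho,WRx^{\le\rho/2}\rangle\Big).
\]
The first term is at most $\beta^*_W(\rho_0)$.

Fix $\rho,S,S'$ and two unions $A,A'$ of $\rho B$ cells. Let $K_1$ be the set of vectors in $\R^{S\cap A}$ whose cells have squared norm at most $2/(\rho B)$, and let $K_2$ be the unit ball of $\R^{S'\cap A'}$. A uniform point $\theta$ on $S^{M-1}$ satisfies $\E e^{s\theta_1}\le e^{s^2/(2M)}$. Fix $v\in K_1$ and $v'\in K_2$, and condition on $R'$. Since $|P_AW^\top R'v'|\le\beta_W^*(\rho)$, we get
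\[
\E\exp\big(s\langle R'v',WRv\rangle\big)\le\exp\big(s^2\beta^*_W(\rho)^2/(\rho d)\big).
\]
Hence this inner product exceeds $t=6\beta_W^*(\rho)\sqrt{u_\rho/(\rho d)}$ with probability at most $e^{-9u_\rho}$.

Each $K_i$ has a $1/4$-net, in the norm that it defines, of size at most $9^{u_\rho}$. The supremum over $K_1\times K_2$ is at most twice the maximum over these nets. The number of choices of sets and net points is at most $(\#\mathcal S)^24^B81^{u_\rho}\le e^{7u_\rho}$. So, except with probability $e^{-2B}$, all terms $\langle R'y^{\le\rho},WRx^\rho\rangle$ are at most $2t$. The other terms are treated by exchanging $R$ and $R'$. Finally, $2(\log_2B)e^{-2B}\le e^{-B}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:UF}]
Divide (C1) by $\sqrt{s/d}$ and sum over dyadic $s$. Applying the result to $S\cup S'$, we find a matrix $U=H\Xi H$ with $\beta_U(\sigma)\le C\lambda^3\sqrt\sigma\le\lambda^4\sqrt\sigma$ for all $\sigma$. This gives the assertion about $U$.

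There is a permutation $\Pi_0$ such that, for all unions of cells $A,A'$,
\begin{equation}\label{eq:mix}
\#(\Pi_0A\cap A')\le2\,\#A\,\#A'/d+2B.
\end{equation}
Indeed, for a random permutation the left side is a hypergeometric variable $Z$, and $\E e^Z\le e^{(e-1)\E Z}$. So \eqref{eq:mix} fails for some pair with probability at most $4^Be^{-2B}<1$.

Put $\Lambda_0=\lambda^4$, $\sigma_0=\lambda^{-50}$, $\Lambda_{i+1}=\sqrt{\Lambda_i}$ and $\sigma_{i+1}=\Lambda_i^3\sigma_i$. All $\sigma_i$ lie in $[\lambda^{-50},\lambda^{-26}]$. Starting from $W_0=U$, we construct matrices with
\begin{equation}\label{eq:inv}
\beta^*_{W_i}(\sigma)\le\Lambda_i\sigma^{2/5}\qquad(\sigma_i\le\sigma\le1),
\end{equation}
until $\Lambda_i$ falls below a sufficiently large absolute constant $\Lambda_*$.

Suppose that $\Lambda_i\ge\Lambda_*$, and set $W_{i+1}=\Pi_0^\top R'^\top W_iR\,\Pi_0$. For dyadic $\sigma\in[\sigma_{i+1},1]$, apply Lemma \ref{lem:chain} to the sets $\Pi_0A$, where $A$ is a union of at most $\sigma B$ cells. Take $\rho_0$ dyadic in $[\sigma\Lambda_i^{-3},2\sigma\Lambda_i^{-3})$, so that $\rho_0\ge\sigma_i$. For $\rho>\rho_0$ we have $\sigma\rho\ge1/M$, and so \eqref{eq:mix} allows $u_\rho=4\sigma\rho d$. By a union bound over $\sigma$, some choice of $R,R'$ gives
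\[
\beta^*_{W_{i+1}}(\sigma)\le\Lambda_i(2\sigma\Lambda_i^{-3})^{2/5}+48\sqrt\sigma\,\log_2(\Lambda_i^3/\sigma)\le C\sigma^{2/5}\log\Lambda_i
\]
for all these $\sigma$. Rounding up extends the bound to nondyadic $\sigma$ with constant $2C$. As $2C\log\Lambda_i\le\sqrt{\Lambda_i}$, we obtain \eqref{eq:inv} for $i+1$.

After at most $\log\lambda$ steps we reach $W$ with $\beta_W^*(\rho)\le\Lambda_*\rho^{2/5}$ for $\rho\ge\lambda^{-26}$. Set $F=R'^\top WR$. For dyadic $\sigma\ge\lambda^{-24}$, apply Lemma \ref{lem:chain} to all sets of size at most $\sigma d$, with $\rho_0=\sigma$ and $u_\rho=2\sigma d\log(e/\sigma)$. Some choice of $R,R'$ gives, for all such $\sigma$,
\[
\beta_F(\sigma)\le\Lambda_*\sigma^{2/5}+C\sqrt{\sigma\log(e/\sigma)}\sum_{\rho>\sigma}\rho^{-1/10}\le C'\sigma^{1/3}.
\]
Round up once more for general $\sigma$. Each step added at most $2BT(M)+Cd$ to the cost.
\end{proof}

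\subsection{Localization of harmonic and invariant polynomials}

From now on $r$ is fixed. Let $m\ge\max\{r,4\}$ be a power of $2$, to be chosen in terms of $r$ alone. Divide $[d]$ into $b=d/m$ \emph{blocks} of size $m$, and write $z_j\in\C^{m\times r}$ for the $j$th block of rows of $z$. Let $\sG=O(m)^b$ be the block diagonal group, and let $\sB$ be the group of signed permutations. Define
\[
L(z)=\sum_{j=1}^b\|z_j^\top z_j\|_{S_1},\qquad \Omega(z)=\operatorname{Im}(zz^*)\in\R^{d\times d}.
\]
The $m\times m$ blocks of $\Omega$ are denoted $\Omega_{jj'}$. The next lemma shows that harmonicity forces $z^\top z$ to be small, whereas $\sG$-invariance forces its summands $z_j^\top z_j$ to be large.

\begin{lemma}\label{lem:loc}
Let $f\in\cP_l$ with $\|f\|\le1$, and let $\eta,t>0$.
\begin{itemize}
\item[(a)] If $f\in\cH_l$, then $\nu_f\{\max_{a,a'}|q_{aa'}|>\eta\}\le2r^2e^{-\eta^2(N+l)/8}$.
\item[(b)] If $f$ is $\sG$-invariant, then $\nu_f\{L\le t\}\le D_l\,t^l$.
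\item[(c)] If $z\in\Sph$ and $L(z)\ge1-\eta^2$, then $\sum_j|\Omega_{jj}(z)|\le2\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $q=q_{11}$, and decompose $f=\sum_{s\le l}f_s$ by degree in the first column. Since $\Delta_{11}f_s=0$, we have $\Delta_{11}(q^jf_s)=4j(s+d/2+j-1)q^{j-1}f_s$. Therefore
\[
\|q^jf\|^2=\sum_s4^jj!\,(s+d/2)_j\|f_s\|^2\le4^jj!\,(N+l)_j,
\]
and
\[
\int|q|^{2j}\,d\nu_f=\frac{\|q^jf\|^2}{(N+l)_{2j}}\le\frac{4^jj!}{(N+l)^j}.
\]
Thus $\int e^{(N+l)|q|^2/8}\,d\nu_f\le2$. A real rotation of the columns preserves $\cH_l$, so the same holds for $v^\top z^\top zv$ with any unit $v\in\R^r$. Apply Markov's inequality for the $r^2$ vectors $e_a$ and $(e_a\pm e_{a'})/\sqrt2$, $a<a'$, and polarize.

(b) By Takagi's factorization, $z_j^\top z_j=V_j^\top\Sigma_jV_j$, with $V_j$ unitary and $\Sigma_j$ nonnegative diagonal. Let $z_j'$ be $\Sigma_j^{1/2}V_j$, padded with $m-r$ zero rows. Then $|z'|^2=L(z)$, and $f(z)=f(z')$ by (C2) applied in each block. By Cauchy--Schwarz and the multinomial theorem, $|f(z')|^2\le|z'|^{2l}/l!$. So the density of $\nu_f$ is at most $D_lL^l$.

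(c) Write $z_jV_j^*=x_j+iy_j$ with $x_j,y_j$ real. Then $\tr\Sigma_j=|x_j|^2-|y_j|^2$, so $2\sum_j|y_j|^2=1-L(z)\le\eta^2$. Since $\Omega_{jj}=y_jx_j^\top-x_jy_j^\top$, the claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Contraction in every degree}

Let $U,F$ be as in Lemma \ref{lem:UF}. We treat three ranges of $l$ separately, and all norms of operators on polynomials are taken on $\cH_l$. Constants $c,C>0$ may depend on $r$ and $m$, and $d$ is large in terms of both. The parameters $c_0,t,\eta,\kappa,\kappa_1,\theta$ below do not depend on $m$.

\begin{lemma}[Low degrees]\label{lem:low}
There is $c_0=c_0(r)\in(0,1)$ such that, for $1\le l\le c_0d$, at least one $W\in\{U,F\}$ satisfies $\|E_{\sB}[W]E_{\sB}\|\le D_l^{-1/48}$.
\end{lemma}

\begin{proof}
Let $f=\sum c_\alpha e_\alpha\in\cH_l$ be $\sB$-invariant with $\|f\|\le1$. We first bound $\sum|c_\alpha|$. View each exponent $\alpha$ as a $d\times r$ array. If $c_\alpha\ne0$, then every row of $\alpha$ has even sum, so at most $l/2$ rows are nonzero. Let $h_s$ be the largest $|c_\alpha|$ among exponents with $s$ nonzero rows, with $h_0=0$. Permutation invariance gives $h_s\le\binom ds^{-1/2}$. Hence
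\[
\binom ds h_s\le(4ed/l)^{l/8}\qquad(s\le l/4).
\]

Suppose $c_\alpha\neq0$ and $\alpha$ has $s>l/4$ nonzero rows. Then one row has sum $2$, say with its two units in columns $a,a'$. Set that row to zero to obtain $\alpha'$. Let $\alpha^{(i)}$ be $\alpha'$ with these two units added to row $i$. The coefficient of $e_{\alpha'}$ in $\Delta_{aa'}f=0$ is
\[
\sum_{i=1}^d\sqrt{\alpha^{(i)}!/\alpha'!}\;c_{\alpha^{(i)}}=0.
\]
The $d-s+1\ge d/2$ zero rows of $\alpha'$ contribute equal terms, each of modulus at least $|c_\alpha|$. The weight of any other row is at most its sum plus $2$, so these weights total at most $2l$. Thus $h_s\le(4l/d)h_{s-1}$, which gives $\binom dsh_s\le16\binom d{s-1}h_{s-1}$.

At most $\binom{l+sr}{l}\le(5r)^l$ exponents are supported on a given set of $s\le l/2$ rows. Summing over $s$, we find
\[
\sum_\alpha|c_\alpha|\le C_*^l(d/l)^{l/8},\qquad C_*=C_*(r).
\]
If $\alpha,\alpha'$ have row supports $S,S'$, the tensor description of $[W]$ gives $|\langle[W]e_\alpha,e_{\alpha'}\rangle|\le\|P_{S'}WP_S\|^l$. Choose $W\in\{U,F\}$ with $\beta_W(l/d)\le K(l/d)^{1/3}$. For small $c_0$,
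\[
\|E_{\sB}[W]E_{\sB}\|\le\big(C_*^2K(l/d)^{1/12}\big)^l\le(l/d)^{l/24},
\]
while $D_l\le(2erd/l)^l\le(d/l)^{2l}$.
\end{proof}

\begin{lemma}[Middle degrees]\label{lem:mid}
If $m$ is large enough in terms of $r$, then $\|E_{\sG}E_{\sB}[F]E_{\sB}\|\le Ce^{-cd}$ for all $l\ge c_0d$.
\end{lemma}

\begin{proof}
Let $f,f'\in\cH_l$ have norm at most $1$, with $f$ invariant under $\sB$ and $f'$ under $\sG$. Put $f_1=E_{\sB}[F]f$ and $t=e^{-2}(1+r/c_0)^{-1}$. Since $D_l\le(e(1+r/c_0))^l$, Lemma \ref{lem:loc}(b) gives $\nu_{f'}\{L\le t\}\le e^{-l}$. By (H1), it suffices to prove
\begin{equation}\label{eq:midgoal}
\nu_{f_1}\{L>t\}\le Ce^{-cd}.
\end{equation}
Put $\eta=t/(8r^2)$ and $\kappa_1=(\eta/(2K))^3$. For a small $\kappa\le\kappa_1$, let
\[
Y=\{z\in\Sph:\ |P_Sz|>\eta\text{ for some }S\text{ with }\#S\le\kappa d\}.
\]

Fix $w\in\Sph$ and write $w=w'+w''$, where $w'$ consists of the rows of squared norm greater than $1/(\kappa_1d)$. Let $\Xi$ be a diagonal matrix of random signs, and let $\#S\le\kappa d$. Lemma \ref{lem:UF} gives $|P_SF\Xi w'|\le\eta/2$. For a unit $v\in\C^{S\times r}$, Hoeffding's inequality gives
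\[
\Prob\{\operatorname{Re}\langle v,F\Xi w''\rangle>\eta/4\}\le e^{-\eta^2\kappa_1d/32}.
\]
There are at most $(e/\kappa)^{\kappa d}5^{2r\kappa d}$ choices of $S$ and of $v$ in a $1/2$-net. So for small $\kappa$ we have $\Prob\{F\Xi w\in Y\}\le e^{-cd}$. By (H3) for the group of sign changes, and then (H2), $\nu_{f_1}(Y)\le e^{-cd}$.

Now fix $z\in\Sph\setminus Y$ with $\max|q_{aa'}(z)|\le\eta$. Write $z=z'+z''$, where $z'$ consists of the rows of squared norm greater than $1/(\kappa d)$. Then $|z'|\le\eta$. For fixed $a,a'$, the numbers $y_i=z''_{ia}z''_{ia'}$ satisfy $|y_i|\le1/(\kappa d)$ and $|\sum y_i|\le2\eta$. Apply a uniform random permutation $s$ to them, and let $Z_{aa'}$ be the sum of the absolute values of the $b$ block sums. Each block sum has mean $b^{-1}\sum y_i$ and variance at most $m/(\kappa d)^2$. For large $m$, therefore,
\[
\E Z_{aa'}\le2\eta+\frac1{\kappa\sqrt m}\le3\eta.
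\]
A transposition changes $Z_{aa'}$ by at most $4/(\kappa d)$. Azuma's inequality for random permutations gives $\Prob\{Z_{aa'}>4\eta\}\le e^{-\eta^2\kappa^2d/32}$. The trace norm is at most the sum of the absolute values of the entries. Hence, except with probability $Ce^{-cd}$,
\[
L(sz)\le\sum_{a,a'}(Z_{aa'}+\eta)\le5r^2\eta<t.
\]
Now (H3), the bound on $\nu_{f_1}(Y)$, and Lemma \ref{lem:loc}(a) give \eqref{eq:midgoal}.
\end{proof}

\begin{lemma}[High degrees]\label{lem:high}
If $m$ is large enough in terms of $r$, there is a permutation matrix $\Pi$ such that
\[
\|E_{\sG}[\Pi]E_{\sG}[F]E_{\sG}\|\le C^d(d/l)^{cd}\qquad\text{for all }l\ge Cd.
\]
\end{lemma}

\begin{proof}
Put $\sigma=(d/l)^{1/12}$, which we may assume is small. Put $\kappa_1=(2K)^{-3}$ and $\kappa=\kappa_1/400$. Let $V(z)\subseteq\R^d$ be the span of the real and imaginary parts of the columns of $z$. Call $z$ \emph{degenerate} if $|P_{S^c}x|\le\sigma$ for some unit vector $x\in V(z)$ and some union $S$ of at most $\kappa b$ blocks. This property is $\sG$-invariant. Below, $g$ is uniform in $\sG$.

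\medskip\noindent\emph{Step 1: degeneracy is rare.}
We show that, for every $w\in\Sph$,
\begin{equation}\label{eq:deg}
\Prob\{Fgw\text{ is degenerate}\}\le C^d\sigma^{cd}.
\end{equation}
There are at most $2^b$ sets $S$, and the unit sphere of $V(w)$ has a $\sigma$-net of size at most $(3/\sigma)^{2r}$. So it suffices to prove, for fixed $S$ and a fixed unit vector $x$,
\begin{equation}\label{eq:small}
\Prob\{|P_{S^c}Fgx|\le2\sigma\}\le C^d\sigma^{\kappa d/2}.
\end{equation}
Write $x=x'+x''$, where $x'$ consists of the blocks of squared norm greater than $1/(\kappa_1b)$. If $|x''|\le1/10$, then $\beta_F(\kappa_1)\le1/2$ gives $|P_{S^c}Fgx|\ge|x'|/2-|x''|>2\sigma$, and the event is empty.

Otherwise at least $\kappa_1b/200=2\kappa b$ blocks have $|x_j|^2\ge1/(200b)$. The vector $gx$ has the law of $\Theta u$, where $\Theta=\bigoplus_j|x_j|I_m$ and the blocks $u_j$ are independent and uniform on $S^{m-1}$. Consider the vectors $v$ supported on those blocks with $P_SF\Theta v=0$. They form a space of dimension at least $\kappa d$, on which $|P_{S^c}F\Theta v|\ge|v|/\sqrt{200b}$. So $P_{S^c}F\Theta$ has at least $\kappa d$ singular values that are at least $1/\sqrt{200b}$. If $P$ projects onto the corresponding right singular vectors, the event in \eqref{eq:small} implies $|Pu|\le29\sigma\sqrt b$.

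Add to each $u_j$ an independent uniform point of the ball of radius $\sigma$ in $\R^m$. The resulting vector $\tilde u$ has density at most $(C/\sigma)^b$. On our event, $|P\tilde u|\le30\sigma\sqrt b$ and $|\tilde u|\le2\sqrt b$. A ball of radius $\sqrt d$ in dimension at most $d$ has volume at most $(2\pi e)^{d/2}$, so this region has volume at most $C^d\sigma^{\kappa d}$. This proves \eqref{eq:small} when $m\ge2/\kappa$.

\medskip\noindent\emph{Step 2: a large rectangle in $\Omega$.}
Call $z\in\Sph$ \emph{good} if it is not degenerate and $\max|q_{aa'}(z)|\le1/(2r^2)$. Put $\tau=\sigma^2/(3r\sqrt m\,b)$. We claim that there is $\theta=\theta(r)>0$ such that, for every good $z$, some disjoint sets $I,J$ of at least $\theta b$ blocks each satisfy
\begin{equation}\label{eq:rect}
|\Omega_{jj'}(z)|\ge\tau/2\qquad(j\in I,\ j'\in J).
\end{equation}

The matrix $\Omega=\Omega(z)$ has rank at most $2r$, and its rows and columns lie in $V(z)$. Moreover,
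\[
|\Omega|^2=\tfrac12\big(|z^*z|^2-|z^\top z|^2\big)\ge\frac1{4r},
\]
so $|\Omega v|\ge1/(3r)$ for some unit vector $v$. Since $z$ is not degenerate, every nonzero $x\in V(z)$ has more than $\kappa b$ blocks with $|x_j|>\sigma|x|/\sqrt b$. Applied to $\Omega v$, this gives a set $I_0$ of more than $\kappa b$ blocks, each containing a row of $\Omega$ of norm greater than $\sigma/(3r\sqrt d)$. Applied to those rows, it shows that each $j\in I_0$ has $|\Omega_{jj'}|>\tau$ for more than $\kappa b$ indices $j'$.

Factor $\Omega=XY^\top$ with $X,Y\in\R^{d\times2r}$. Then $|\Omega_{jj'}|^2=\langle p_j,p'_{j'}\rangle$, where $p_j=X_j^\top X_j$ and $p'_{j'}=Y_{j'}^\top Y_{j'}$ lie in $\R^{4r^2}$. For each nonzero $p'_{j'}$, take the hyperplane $\langle\cdot,p'_{j'}\rangle=t_{j'}$, choosing $t_{j'}\in(\tau^2/4,\tau^2)$ so that the hyperplanes are distinct. Apply (C3) with fraction $\kappa/2$. One polyhedron contains $p_j$ for all $j$ in a set $I\subseteq I_0$ of size at least $c(r)b$.

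Fix $j_0\in I$. Let $J$ consist of the $j'$ with $|\Omega_{j_0j'}|>\tau$ whose hyperplanes miss the interior of this polyhedron. Then $\#J\ge\kappa b/2$. For $j'\in J$, the polyhedron lies in the closed half-space that contains $p_{j_0}$, which gives \eqref{eq:rect}. Pass to disjoint subsets of $I$ and $J$ to finish the claim.

\medskip\noindent\emph{Step 3: the permutation.}
Choose $\Pi$ so that the image of any union of at least $\theta b/2$ blocks meets more than half of the blocks. A random permutation fails with probability at most $4^b2^{-\theta d/2}$, which is less than $1$ when $m>4/\theta$. This choice does not depend on $l$. Any two sets of at least $\theta b/2$ blocks then contain coordinates that $\Pi$ sends into a common block.

Let $z$ be good. Greedily choose $s\ge\theta b/2$ disjoint pairs $(j_t,j'_t)\in I\times J$, with coordinates $i_t$ in block $j_t$ and $i'_t$ in block $j'_t$ that $\Pi$ sends into a common block. Let $\xi_t$ be the $(i_t,i'_t)$ entry of $\Omega(gz)=g\Omega g^\top$. These variables are independent, and
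\[
\xi_t=\langle u_t,\Omega_{j_tj'_t}u'_t\rangle
\]
with $u_t,u'_t$ independent and uniform on $S^{m-1}$. By \eqref{eq:rect}, $\|\Omega_{j_tj'_t}\|\ge\tau/(2\sqrt m)$. So $|\xi_t|$ stochastically dominates $\tau/(2\sqrt m)$ times the absolute value of a product of two independent coordinates of uniform points on the sphere. These coordinates have bounded densities, and hence $\Prob\{|\xi_t|\le a\tau\}\le C\sqrt a$ for all $a>0$.

Suppose that $L(\Pi gz)>1-\sigma^6$. The $\xi_t$ are distinct entries of the diagonal blocks of $\Omega(\Pi gz)$, so Lemma \ref{lem:loc}(c) gives $\sum_t|\xi_t|\le2m\sigma^3$. At least half of them are then at most $4m\sigma^3/s\le C\sigma\tau$ in modulus. Consequently, for good $z$,
\begin{equation}\label{eq:trans}
\Prob\{L(\Pi gz)>1-\sigma^6\}\le2^s(C\sqrt\sigma)^{s/2}\le C^d\sigma^{cd}.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $f,f'\in\cH_l$ be $\sG$-invariant with norm at most $1$, and put $f_1=E_{\sG}[F]f$. By \eqref{eq:deg}, (H3) and (H2), the degenerate points have $\nu_{f_1}$-measure at most $C^d\sigma^{cd}$. By Lemma \ref{lem:loc}(a), the remaining points that are not good have measure at most $Ce^{-cl}\le\sigma^d$. So \eqref{eq:trans} and (H3) give
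\[
\nu_{[\Pi]f_1}\{L>1-\sigma^6\}\le C^d\sigma^{cd}.
\]
On the other hand, when $l/d$ is large, Lemma \ref{lem:loc}(b) gives
\[
\nu_{f'}\{L\le1-\sigma^6\}\le(2el/d)^{rd}\,e^{-\sqrt{ld}}\le\sigma^d.
\]
The lemma follows from (H1).
\end{proof}

\subsection{From approximate to exact uniformity}

\begin{lemma}\label{lem:weight}
Let $\mu$ be a probability measure on $O(d)$. Suppose that, for polynomials in $2r$ columns,
\[
\tau:=\sum_{l\ge1}D_l^2\,\Big\|\int[Q]\,d\mu(Q)\Big\|_{\cH_l\to\cH_l}\le\frac12.
\]
Then there is a continuous real function $w$ with $|w-1|\le2\tau$ such that $w\mu$ is an $r$-uniform probability measure.
\end{lemma}

\begin{proof}
Let $\mathcal R_s$ be the set of irreducible representations of $O(d)$ that occur in polynomials in $s$ columns. It is closed under complex conjugation. Let $\mathcal A_s$ be the closed span of their matrix coefficients in the Fourier algebra (C4). Deleting all other Fourier coefficients defines a projection $\mathsf p_s:\mathcal A\to\mathcal A_s$ of norm $1$. The space of polynomials in $2r$ columns is the tensor square of the space of polynomials in $r$ columns. Hence
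\begin{equation}\label{eq:prod}
\mathcal A_r\cdot\mathcal A_r\subseteq\mathcal A_{2r}.
\end{equation}

If $\pi\in\mathcal R_{2r}$ first occurs in degree $l$, then it occurs in $\cH_l$, because the operators $\Delta_{aa'}$ are equivariant and lower the degree. For nontrivial $\pi$ we have $l\ge1$. The representations that first occur in degree $l$ satisfy $\sum d_\pi^2\le D_l^2$. With $\hat\mu(\pi)=\int\pi\,d\mu$, the function
\[
h(Q)=\sum_{\pi\in\mathcal R_{2r},\ \pi\ne1}d_\pi\tr\big(\hat\mu(\pi)\pi(Q)^*\big)
\]
therefore has $\|h\|_{\mathcal A}\le\tau$. By Schur orthogonality, $\int\varphi\,d\mu=\int\varphi\,(1+h)\,dQ$ for all $\varphi\in\mathcal A_{2r}$, where $dQ$ is Haar measure.

The operator $\mathcal Kv=\mathsf p_r(hv)$ on $\mathcal A_r$ has norm at most $\tau$. So $w=\sum_{j\ge0}(-\mathcal K)^j1$ satisfies
\[
\mathsf p_r\big((1+h)w\big)=1,\qquad\|w-1\|_\infty\le2\tau\le1.
\]
For $\varphi\in\mathcal A_r$, \eqref{eq:prod} now gives
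\[
\int\varphi w\,d\mu=\int\varphi\,(1+h)w\,dQ=\int\varphi\,\mathsf p_r\big((1+h)w\big)\,dQ=\int\varphi\,dQ.
\]
This applies to $\varphi(Q)=p(QX)$ for every real polynomial $p$ and every $X\in\R^{d\times r}$. For these $\varphi$ it remains true when $w$ is replaced by its real part, which is nonnegative. Polynomials determine a compactly supported measure, so the lemma follows.
\end{proof}

\section{Proof of main results}\label{sec:main}

Fix the number of columns, and choose $m$ large enough for Lemmas \ref{lem:mid} and \ref{lem:high}. Let $g_1,g_2,g_3$ be uniform in $\sG$ and $s_1,s_2,s_3$ uniform in $\sB$, all independent. Our basic circuit is
\begin{equation}\label{eq:Q0}
Q_0=g_1\,\Pi\,g_2\,F\,g_3\,s_1\,F\,s_2\,U\,s_3.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:spec} and of the upper bound in Theorem \ref{thm:rot}]
The operator
\[
\E\,[Q_0]=E_{\sG}[\Pi]E_{\sG}[F]E_{\sG}\,E_{\sB}[F]E_{\sB}[U]E_{\sB}
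\]
is a product of contractions. It contains each operator of Lemmas \ref{lem:low}--\ref{lem:high} as a string of consecutive factors. Lemma \ref{lem:low} gives \eqref{eq:spec} for $l\le c_0d$. For $l\ge C_1d$ with $C_1$ large, Lemma \ref{lem:high} bounds the norm by $(d/l)^{cd/2}$, while $D_l\le(l/d)^{2rd}$. For $c_0d\le l\le C_1d$, Lemma \ref{lem:mid} bounds it by $Ce^{-cd}$, while $D_l\le2^{(r+C_1)d}$. So \eqref{eq:spec} holds for all $l\ge1$, with a constant depending only on $r$.

Apply this with $2r$ columns, and let $\mu$ be the law of a product of $\lceil4/c\rceil$ independent copies of $Q_0$. Since $D_l\ge d+l-1$, the quantity in Lemma \ref{lem:weight} satisfies
\[
\tau\le\sum_{l\ge1}D_l^{-2}\le\frac1{d-1}.
\]
That lemma gives an $r$-uniform law supported on the same matrices as $\mu$. By Lemma \ref{lem:UF}, their cost is at most
\begin{equation}\label{eq:cost}
C'_r\Big(d\log d+\frac dM\,T(M)\log\log d\Big).
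\end{equation}

It remains to show that $T(d)\le Ad\log(2d)$ for an absolute constant $A$. We use induction over powers of $2$. For $r=1$, the bound \eqref{eq:cost} and the induction hypothesis for $M<d$ give
\[
T(d)\le C'_1d\log d+101\,C'_1A\,d(\log\log d)^2.
\]
There is an absolute $d_1$, independent of $A$, such that for $d\ge d_1$ all preceding estimates apply and the last term is at most $\frac A2d\log d$. Take $A=2\max\{C'_1,d_1\}$. This closes the induction, and $T(d)\le d^2$ covers $d<d_1$.

Thus $U$ and $F$ have cost $\mathcal{O}(d\log d)$, which proves Theorem \ref{thm:spec}. Also, \eqref{eq:cost} is $\mathcal{O}_r(d\log d)$. In the finitely many dimensions that are too small for a given $r$, use a Haar matrix and enlarge $C_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $s$ be the least power of $2$ with $s\ge\min\{d,k\}$. By orthogonal invariance, a standard Gaussian $s\times s$ matrix has the law of $V\Sigma V'$, where $\Sigma$ is distributed as its diagonal matrix of singular values, $V,V'$ are Haar, and all three are independent. Let $Q,Q'$ be independent $r$-uniform matrices from Theorem \ref{thm:rot}, independent of $\Sigma$.

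Fix $X\in\R^{s\times r}$. Conditionally on $\Sigma Q'X$, we may replace $Q$ by $V$ without changing the law of $Q\Sigma Q'X$. We may then replace $Q'$ by $V'$. So the matrix \eqref{eq:tile} acts on any $r$ vectors as a Gaussian matrix does, and it takes $\mathcal{O}_r(s\log(2s))$ operations.

Form a $\lceil k/s\rceil\times\lceil d/s\rceil$ array of independent copies, and delete the surplus rows and columns. Each tile acts on a fixed $s\times r$ piece of the input, padded with zeros. By independence, the output has the same law as with Gaussian tiles. There are $\mathcal{O}((d+k)/s)$ tiles, which gives the running time.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norms}]
For $x\ne y$, the vector $\Psi(x-y)/|x-y|$ has the law of $\gamma$. Gaussian concentration gives $\Prob\{|\|\gamma\|-\ell|>\varepsilon\ell\}\le2\exp(-\varepsilon^2\ell^2/(2\,\mathrm{Lip}^2))$. Take a union bound over the $\binom n2$ pairs. For $p\in[1,2]$ we have $\mathrm{Lip}=k^{1/p-1/2}$ and $\ell\ge k^{1/p-1}\E\|\gamma\|_1=k^{1/p}\sqrt{2/\pi}$. So the failure probability is at most $n^2e^{-\varepsilon^2k/\pi}$.
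\end{proof}

\section{Optimality}\label{sec:opt}

We first show that the number of gates in Theorem \ref{thm:rot} has the right order for every fixed $r$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:rot}]
Following \cite{Ail}, put $\mathcal E(Q)=-\sum_{i,j}Q_{ij}^2\log_2Q_{ij}^2$, so that $\mathcal E(I)=0$. In each column, a gate redistributes the squared mass on two rows, and so changes the entropy of that column by at most that mass. These masses total $2$. Hence the cost of $Q$ is at least $\mathcal E(Q)/2$. If $Q$ is $1$-uniform, each column $\theta$ is uniform on the sphere, and $\E\sum_i\theta_i^4=3/(d+2)$. Two applications of Jensen's inequality give
\[
\E\,\mathcal E(Q)\ge-d\,\E\log_2\sum_i\theta_i^4\ge d\log_2\frac{d+2}3.\qedhere
\]
\end{proof}

This bound concerns orthogonal gates. We do not know whether the logarithm in Theorem \ref{thm:gauss} is needed for general linear circuits. The dependence on $r$, however, cannot be removed.

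\begin{proposition}
Let $r\le\min\{d,k\}$. If $\Psi$ has the distributional property of Theorem \ref{thm:gauss}, and every realization is computed with at most $t$ operations, then $t\ge r\max\{d,k\}/2$.
\end{proposition}

\begin{proof}
The property says that $\E e^{i\tr(Y^\top\Psi X)}=e^{-|YX^\top|^2/2}$ for all $X,Y$ with $r$ columns, so it also holds for $\Psi^\top$. Thus the first $r$ columns of $\Psi$ have a joint density, and so do the first $r$ rows. But $\Psi$ takes values in a finite union of polynomial images of $\R^{2t}$, one for each wiring of the circuit. Hence $2t\ge r\max\{d,k\}$.
\end{proof}

Finally, no linear map chosen independently of the data has a better guarantee on single vectors than a fast rotation followed by a fixed $k\times k$ matrix. The next statement applies, for example, to $Y=\{v:|\|v\|-1|\le\varepsilon\}$ for any norm.

\begin{proposition}
Let $k\le d$, with $d$ a power of $2$, and let $Y\subseteq\R^k$ be a Borel set. Suppose that a random $k\times d$ matrix $\Phi$ satisfies $\Prob\{\Phi x\notin Y\}\le\delta$ for every unit vector $x$. Then the same holds, with the same $Y$ and $\delta$, for a random matrix that takes $\mathcal{O}(d\log(2d)+k^2)$ operations.
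\end{proposition}

\begin{proof}
Let $\theta$ be uniform on $S^{d-1}$. By Fubini's theorem, some realization $\Phi_0$ has $\Prob\{\Phi_0\theta\notin Y\}\le\delta$. Write $\Phi_0=(A\;\;0)V$ with $A\in\R^{k\times k}$ and $V\in O(d)$. If $Q$ is the $1$-uniform matrix of Theorem \ref{thm:rot}, then $(A\;\;0)Qx$ has the law of $\Phi_0\theta$ for every unit vector $x$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ail} N. Ailon, A lower bound for Fourier transform computation in a linear model over $2\times2$ unitary gates using matrix entropy, \emph{Chicago J. Theoret. Comput. Sci.} (2013).
\bibitem{AC} N. Ailon and B. Chazelle, The fast Johnson--Lindenstrauss transform and approximate nearest neighbors, \emph{SIAM J. Comput.} 39 (2009).
\bibitem{AL} N. Ailon and E. Liberty, Fast dimension reduction using Rademacher series on dual BCH codes, \emph{Discrete Comput. Geom.} 42 (2009).
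\bibitem{AEL} N. Alon, J. Edmonds and M. Luby, Linear time erasure codes with nearly optimal recovery, \emph{FOCS} 1995.
\bibitem{AGM} N. Alon, O. Goldreich and Y. Mansour, Almost $k$-wise independence versus $k$-wise independence, \emph{Inform. Process. Lett.} 88 (2003).
\bibitem{ALo} N. Alon and S. Lovett, Almost $k$-wise vs.\ $k$-wise independent permutations, and uniformity for general group actions, \emph{Theory Comput.} 9 (2013).
\bibitem{APPRS} N. Alon, J. Pach, R. Pinchasi, R. Radoi\v ci\'c and M. Sharir, Crossing patterns of semi-algebraic sets, \emph{J. Combin. Theory Ser. A} 111 (2005).
\bibitem{CF} B. Chazelle and J. Friedman, A deterministic view of random sampling and its use in geometry, \emph{Combinatorica} 10 (1990).
\bibitem{CQSYZ} Q. Chen, M. Qin, F. Song, P. Yao and M. Zhao, Rapid mixing of parallel Kac's walk: from spheres to Stiefel manifolds, arXiv:2609.37999.
\bibitem{Chi} R. Chiclana, Randomly permuted orthogonal products and fast dimension reduction, arXiv:2608.18557.
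\bibitem{CI} R. Chiclana and M. Iwen, Fast dimensionality reduction from $\ell_2$ to $\ell_p$, arXiv:2510.25541.
\bibitem{DMS} S. Dirksen, S. Mendelson and A. Stollenwerk, Fast metric embedding into the Hamming cube, arXiv:2204.04109.
\bibitem{Eym} P. Eymard, L'alg\`ebre de Fourier d'un groupe localement compact, \emph{Bull. Soc. Math. France} 92 (1964).
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{GLR} V. Guruswami, J. R. Lee and A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, \emph{Combinatorica} 30 (2010).
\bibitem{Ind} P. Indyk, Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$, \emph{STOC} 2007.
\bibitem{JPSSS} V. Jain, N. S. Pillai, A. Sah, M. Sawhney and A. Smith, Fast and memory-optimal dimension reduction using Kac's walk, \emph{Ann. Appl. Probab.} 32 (2022).
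\bibitem{JL} W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, \emph{Contemp. Math.} 26 (1984).
\bibitem{KW} F. Krahmer and R. Ward, New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property, \emph{SIAM J. Math. Anal.} 43 (2011).
\bibitem{LSS} Q. Le, T. Sarl\'os and A. Smola, Fastfood: approximating kernel expansions in loglinear time, \emph{ICML} 2013.
\bibitem{MSW} S. Mahabadi, S. Silwal and T. Wagner, Random Fourier features in near-linear time, arXiv:2610.14751.
\bibitem{Mat} J. Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer, 2002.
\bibitem{PS} N. S. Pillai and A. Smith, Kac's walk on $n$-sphere mixes in $n\log n$ steps, \emph{Ann. Appl. Probab.} 27 (2017).
\bibitem{PSV} N. S. Pillai, A. Smith and V. Vaikuntanathan, On the pseudo-mixing of Kac's walk, arXiv:2608.17374.
\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008).
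\bibitem{Weyl} H. Weyl, \emph{The Classical Groups}, Princeton University Press, 1939.
\bibitem{ZM} T. Zilca and G. Mendelson, Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions, arXiv:2604.23418.
\end{thebibliography}

\end{document}
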